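\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\K}{\mathsf{K}}
\newcommand{\DK}{\mathrm{D.K}}
\newcommand{\HK}{\mathrm{H.K}}
\newcommand{\WCIRC}{\tilde{\circ}}
\newcommand{\BCIRC}{\tilde{\bullet}}
\newcommand{\BDIA}{\hat{\blacklozenge}}
\newcommand{\BBOX}{\check{\blacksquare}}
\newcommand{\WDIA}{\hat{\Diamond}}
\newcommand{\WBOX}{\check{\Box}}
\newcommand{\XTOP}{\hat{\top}}
\newcommand{\XBOT}{\check{\bot}}
\newcommand{\STOP}{\hat{\mathrm{t}}}
\newcommand{\SBOT}{\check{\mathrm{f}}}
\newcommand{\both}{\ \rightleftharpoons\ }

\begin{document}
\title{The Calculi for Rough Concept Analysis via a Single Formal Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Calculi for Rough Concept Analysis via a Single Context}
\institute{}
\maketitle

\begin{abstract}
Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis introduced multi-type
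display calculi for three classes of Kent algebras, the lattice expansions
that arise in Rough Concept Analysis. We give a short, self-contained proof
that these calculi are sound, complete and conservative, and have cut
elimination and the subformula property. We correct some misprints in the
rules, and use the axioms $X\vdash\top$ and $\bot\vdash Y$; with the weaker
axioms originally printed, completeness fails and the other four properties
still hold. The proof evaluates all five types in one lattice and applies
Okada's method to one formal context. It needs no canonical extensions,
correspondence theory or cut reductions.
\end{abstract}

\section{Introduction}

This paper concerns the proof theory of \emph{Rough Concept Analysis}
\cite{Kent}, in which the incidence relation of a formal context is
approximated from below by a \emph{strict} relation and from above by a
\emph{lax} one. In \cite{GJMPT}, the resulting modal operators are axiomatized
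as \emph{abstract Kent algebras}. Following \cite{GLMP}, the logics of these
algebras and of two subclasses, aKa5$'$ and K-IA3$_\ell$, are given display
calculi with five types. The main theorem of \cite{GJMPT} asserts soundness,
completeness, conservativity, cut elimination and the subformula property for
these calculi. Its proof has four separate parts. Soundness is checked on
perfect heterogeneous algebras, using the algorithm ALBA for one rule.
Completeness is obtained by deriving the axioms. Conservativity rests on the
completeness of each logic for its perfect algebras. Cut elimination rests on
reduction steps and on the Belnap-style meta-theorem of \cite{FGKPS}. We
replace all this by a direct check of soundness and one induction on
structures. The only facts used without proof are the elementary ones recalled
in Section~\ref{sec:prelim}.

On the algebraic side, two observations do the work. The first is that the five
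types can be evaluated in the Kent algebra itself, by erasing circles and
subscripts. Every structural connective is then interpreted in every Kent
algebra, so conservativity needs no completion. The second is that the two
subclasses are degenerate: the lax operators of a K-IA3$_\ell$ are the
identity, and so are all four operators of an aKa5$'$
(Lemma~\ref{lem:collapse}). We know of no earlier record of this fact. It
reduces the treatment of the additional rules to a few lines.

On the proof-theoretic side, we show that the concept lattice of cut-free
derivability is a Kent algebra which refutes every sequent without a cut-free
derivation. This method is not new. It goes back to Maehara \cite{Maehara} and
Okada \cite{Okada}, and was developed algebraically in \cite{BJO,GJ}. The
closest earlier work is \cite[Sections 4 and 5]{GJLPT}, from which we take the
idea of using display structures as objects and features. The theorem proved
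there is for single-type calculi and goes through a general theory of frames
and analytic rules; we do not use it. Here the rules of the calculus reduce
every sequent to one of the lattice type, so a single context serves all five
types, and the Kent axioms can be read off it directly. For labelled calculi
for related logics, see \cite{labelled}.

The calculi need some corrections, which are listed in Remark~\ref{rem:source}.
Only one goes beyond misprints and omitted cases: as printed, they do not
derive $p\vdash\top$. The appendix, which is not needed for the proof of
Theorem~\ref{thm:main}, shows that this correction is necessary and compares
our setting with that of \cite{GJMPT}.

\section{Preliminaries}\label{sec:prelim}

We recall the basic facts on formal contexts (cf.~\cite{GW}). A \emph{formal
context} is a triple $\mathbb{P}=(W,U,N)$ with $N\subseteq W\times U$. For
$W'\subseteq W$ and $U'\subseteq U$, let
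\[
W'^{\uparrow}:=\{u\mid wNu \text{ for all } w\in W'\},\qquad
U'^{\downarrow}:=\{w\mid wNu \text{ for all } u\in U'\}.
\]
A \emph{concept} is a pair $a=(\val{a},\descr{a})$ with
$\val{a}^\uparrow=\descr{a}$ and $\descr{a}^\downarrow=\val{a}$. It is
determined by its \emph{extension} $\val{a}$, and also by its \emph{intension}
$\descr{a}$. The extensions are exactly the sets $U'^\downarrow$, and the
intensions are exactly the sets $W'^\uparrow$. The concepts form a complete
lattice $\mathbb{P}^+$, in which $a\le b$ iff $\val{a}\subseteq\val{b}$ iff
$\descr{b}\subseteq\descr{a}$, and
\[
\val{a\wedge b}=\val{a}\cap\val{b},\quad
\descr{a\vee b}=\descr{a}\cap\descr{b},\quad
\val{\top}=W,\quad \descr{\bot}=U.
\]

For maps $f,g$ on a lattice, $f\dashv g$ means that $fa\le b$ iff $a\le gb$.
Then $f$ preserves joins, $g$ preserves meets, and $ff\dashv gg$. If also
$f'\dashv g'$, then $f\le f'$ iff $g'\le g$.

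\section{Kent algebras}

In this section we define the three classes of algebras and their logics, and
prove the two lemmas about them that we need.

\begin{definition}[cf.~{\cite[Section 4]{GJMPT}}]\label{def:aka}
An \emph{abstract Kent algebra} (aKa) is a bounded lattice with idempotent
operations $\Diamond_s\dashv\Box_s$ and $\Diamond_\ell\dashv\Box_\ell$ such
that, for all $a$,
\begin{equation}\label{eq:refl}
\Box_s a\le a\le\Box_\ell a,\qquad \Diamond_\ell a\le a\le\Diamond_s a.
\end{equation}
It is an \emph{aKa5$'$} if, for all $a$,
\begin{equation}\label{eq:five}
\Diamond_\ell a\le\Box_s\Diamond_\ell a,\quad
\Diamond_s\Box_\ell a\le\Box_\ell a,\quad
\Box_s a\le\Diamond_\ell\Box_s a,\quad
\Box_\ell\Diamond_s a\le\Diamond_s a.
\end{equation}
It is a \emph{K-IA3$_\ell$} if $\Box_\ell a\le\Box_\ell b$ and
$\Diamond_\ell a\le\Diamond_\ell b$ together imply $a\le b$.
\end{definition}

By adjunction, idempotence and \eqref{eq:refl} need only be checked for the
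boxes, and a box is the identity iff its diamond is.

\begin{lemma}\label{lem:basic}
In any aKa:
\begin{enumerate}
\item $\Diamond_s a=a$ iff $\Box_s a=a$. We call such elements
\emph{definable}. They include $\top$, $\bot$, and every $\Diamond_s b$ and
$\Box_s b$.
\item $\Diamond_\ell a\le\Diamond_\ell b$ iff $\Diamond_\ell a\le b$ iff
$a\le\Box_\ell b$ iff $\Box_\ell a\le\Box_\ell b$. We write $a\preceq b$ for
this relation. It is transitive, and $\Diamond_\ell a\preceq b$ iff
$a\preceq b$ iff $a\preceq\Box_\ell b$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By \eqref{eq:refl}, the two equations amount to $\Diamond_s a\le a$ and
$a\le\Box_s a$, which are equivalent by adjunction. The listed elements are
definable by \eqref{eq:refl} and idempotence.

2. The middle equivalence is adjunction. The outer ones hold because
$\Diamond_\ell$ is an interior operator and $\Box_\ell$ is a closure operator.
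The first condition is clearly transitive, and the last claim follows from
idempotence. \qed
\end{proof}

\begin{lemma}\label{lem:collapse}
An aKa is a K-IA3$_\ell$ iff $\Box_\ell$ is the identity. It is an aKa5$'$ iff
both $\Box_s$ and $\Box_\ell$ are the identity.
\end{lemma}
\begin{proof}
Both `if' directions are immediate. By Lemma~\ref{lem:basic}.2, in a
K-IA3$_\ell$ the relation $a\preceq b$ implies $a\le b$. Since
$\Box_\ell a\preceq a$, we get $\Box_\ell a=a$.

In an aKa5$'$ we have $\Diamond_s a\le\Diamond_s\Box_\ell a\le\Box_\ell a$, so
$\Diamond_\ell\Diamond_s a\le a$. The third inequality of \eqref{eq:five} says
that $\Diamond_\ell$ fixes every definable element. Hence
$\Diamond_s a=\Diamond_\ell\Diamond_s a\le a$. So every element is definable,
and is therefore also fixed by $\Diamond_\ell$. \qed
\end{proof}

From now on, $\K$ is any of the three classes of Definition~\ref{def:aka}. Its
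logic $\HK$ derives sequents $A\vdash B$ between terms in the signature of
aKas. The axioms and rules of $\HK$ are the order-theoretic laws of bounded
lattices and the conditions defining $\K$, written with $\vdash$ for $\le$.
The adjunction rules make the operators monotone. Hence interderivability is a
congruence, and the quotient is a member of $\K$ ordered by derivability. Thus,
as usual,
\begin{equation}\label{eq:LT}
A\vdash B \text{ is derivable in } \HK
\quad\text{iff}\quad A\le B \text{ is valid in } \K .
\end{equation}

\section{The multi-type calculi}\label{sec:calculi}

In this section we present the calculi of \cite[Section 6]{GJMPT}, interpret
them in Kent algebras, and state the theorem.

There are five types: the lattice type $\mathsf{L}$, and a \emph{strict} type
$\mathsf{S}_j$ and a \emph{lax} type $\mathsf{L}_j$ for each $j\in\{I,C\}$.
Their formulas are, respectively,
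\begin{gather*}
A::=p\mid\top\mid\bot\mid A\wedge A\mid A\vee A\mid{\circ_j}\alpha_j
\mid\Diamond_I\pi_I\mid\Box_C\pi_C,\\
\alpha_j::=\blacklozenge_jA\mid\blacksquare_jA,\qquad\qquad
\pi_j::={\bullet_j}A.
\end{gather*}
The \emph{precedent} structures (left column) and the \emph{succedent}
structures (right column) are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\mathsf{L}:& X::=A\mid\XTOP\mid\WCIRC_j\Gamma_j\mid\WDIA_j\Pi_j
 & Y::=A\mid\XBOT\mid\WCIRC_j\Delta_j\mid\WBOX_j\Sigma_j\\[2pt]
\mathsf{S}_j:& \Gamma_j::=\alpha_j\mid\STOP_j\mid\BDIA_jX
 & \Delta_j::=\alpha_j\mid\SBOT_j\mid\BBOX_jY\\[2pt]
\mathsf{L}_j:& \Pi_j::=\pi_j\mid\hat1_j\mid\BCIRC_jX
 & \Sigma_j::=\pi_j\mid\check0_j\mid\BCIRC_jY.
\end{array}
\]
A \emph{sequent} $x\vdash y$ consists of a precedent and a succedent structure
of the same type. The subscripts omitted in a rule are all $I$ or all $C$, and
$\rightleftharpoons$ denotes a rule that applies in both directions. The
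calculus for aKas has the following rules.

\begin{itemize}
\item Identity and Cut, where $\varphi$ is a formula of any type:
\[
p\vdash p\qquad\qquad
\frac{x\vdash\varphi\quad\varphi\vdash y}{x\vdash y}
\]
\item Display rules (Dis):
\begin{align*}
\WCIRC\Gamma\vdash Y&\both\Gamma\vdash\BBOX Y &
X\vdash\WCIRC\Delta&\both\BDIA X\vdash\Delta\\
\WDIA\Pi\vdash Y&\both\Pi\vdash\BCIRC Y &
X\vdash\WBOX\Sigma&\both\BCIRC X\vdash\Sigma
\end{align*}
\item Rules for structural constants (Con):
\begin{align*}
\WCIRC\STOP\vdash Y&\both\XTOP\vdash Y &
X\vdash\WCIRC\SBOT&\both X\vdash\XBOT\\
\BCIRC\XTOP\vdash\Sigma&\both\hat1\vdash\Sigma &
\Pi\vdash\BCIRC\XBOT&\both\Pi\vdash\check0
\end{align*}
\item Retraction rules (Ret):
\begin{gather*}
\BDIA\WCIRC\Gamma\vdash\Delta\both\Gamma\vdash\Delta
 \both\Gamma\vdash\BBOX\WCIRC\Delta\\
\BCIRC\WDIA\Pi\vdash\Sigma\both\Pi\vdash\Sigma
 \both\Pi\vdash\BCIRC\WBOX\Sigma
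\end{gather*}
\item Approximation rules (App):
\[
\frac{\WCIRC\BDIA X\vdash Y}{X\vdash Y}\qquad
\frac{X\vdash\WCIRC\BBOX Y}{X\vdash Y}\qquad
\frac{X\vdash Y}{\WDIA\BCIRC X\vdash Y}\qquad
\frac{X\vdash Y}{X\vdash\WBOX\BCIRC Y}
\]
\item Rules relating the two subscripts (Ker):
\[
\WCIRC_I\BDIA_IX\vdash Y\both\WCIRC_C\BDIA_CX\vdash Y\qquad
X\vdash\WBOX_I\BCIRC_IY\both X\vdash\WBOX_C\BCIRC_CY
\]
\item Logical rules that remove a decoration:
\begin{gather*}
\frac{\XTOP\vdash Y}{\top\vdash Y}\qquad
\frac{\WCIRC\alpha\vdash Y}{{\circ}\alpha\vdash Y}\qquad
\frac{\BCIRC A\vdash\Sigma}{{\bullet}A\vdash\Sigma}\qquad
\frac{\BDIA A\vdash\Delta}{\blacklozenge A\vdash\Delta}\qquad
\frac{\WDIA_I\pi_I\vdash Y}{\Diamond_I\pi_I\vdash Y}\\[4pt]
\frac{X\vdash\XBOT}{X\vdash\bot}\qquad
\frac{X\vdash\WCIRC\alpha}{X\vdash{\circ}\alpha}\qquad
\frac{\Pi\vdash\BCIRC A}{\Pi\vdash{\bullet}A}\qquad
\frac{\Gamma\vdash\BBOX A}{\Gamma\vdash\blacksquare A}\qquad
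\frac{X\vdash\WBOX_C\pi_C}{X\vdash\Box_C\pi_C}
\end{gather*}
\item Logical rules expressing monotonicity (Mon):
\[
\frac{X\vdash A}{\BDIA X\vdash\blacklozenge A}\qquad
\frac{A\vdash Y}{\blacksquare A\vdash\BBOX Y}\qquad
\frac{\Pi_I\vdash\pi_I}{\WDIA_I\Pi_I\vdash\Diamond_I\pi_I}\qquad
\frac{\pi_C\vdash\Sigma_C}{\Box_C\pi_C\vdash\WBOX_C\Sigma_C}
\]
\item Lattice rules: the axioms $X\vdash\top$ and $\bot\vdash Y$, and
\[
\frac{A_i\vdash Y}{A_1\wedge A_2\vdash Y}\qquad
\frac{X\vdash A\quad X\vdash B}{X\vdash A\wedge B}\qquad
\frac{A\vdash Y\quad B\vdash Y}{A\vee B\vdash Y}\qquad
\frac{X\vdash A_i}{X\vdash A_1\vee A_2}
\]
\end{itemize}
The calculus for aKa5$'$ has the four additional rules
\begin{gather*}
(5a)\ \frac{\WDIA_I\Pi_I\vdash Y}{\WCIRC_I\BDIA_I\WDIA_I\Pi_I\vdash Y}\qquad
(5b)\ \frac{X\vdash\WBOX_C\Sigma_C}{X\vdash\WCIRC_C\BBOX_C\WBOX_C\Sigma_C}\\[4pt]
(5c)\ \frac{\WDIA_I\BCIRC_I\WCIRC_I\Gamma_I\vdash Y}{\WCIRC_I\Gamma_I\vdash Y}\qquad
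(5d)\ \frac{X\vdash\WBOX_C\BCIRC_C\WCIRC_C\Delta_C}{X\vdash\WCIRC_C\Delta_C}
\end{gather*}
and the calculus for K-IA3$_\ell$ has the one additional rule
\[
(\mathrm{IA3})\ 
\frac{X\vdash\WBOX_I\BCIRC_IY\qquad\WDIA_C\BCIRC_CX\vdash Y}{X\vdash Y}.
\]
We write $\DK$ for the calculus for $\K$. The translation $A^\tau$ of an
$\HK$-formula $A$ replaces $\Box_s$, $\Diamond_s$, $\Box_\ell$, $\Diamond_\ell$
by ${\circ_I}\blacksquare_I$, ${\circ_C}\blacklozenge_C$, $\Box_C{\bullet_C}$,
$\Diamond_I{\bullet_I}$, respectively.

\begin{remark}\label{rem:source}
This presentation differs from the printed one in three ways.
\begin{enumerate}
\item We have corrected the types of the variables in the last display rule for
$\WCIRC_C$ and in the four lax rules (App), which are ill-typed as printed. We
also state the lax display rules and the rules for $\blacklozenge$ and
$\blacksquare$ for both subscripts, as the translation $\tau$ requires.
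\item The grammar of \cite{GJMPT} allows every structure on either side, and
includes binary structural connectives. No derivable sequent is lost by our
grammar. Indeed, no rule of \cite[Section 6]{GJMPT} mentions a binary
structural connective, hats occur only on the left and checks only on the
right, and each structure variable of a conclusion occurs on the same side of
a premise. Section~\ref{app:binary} shows that the theorem also holds when
the binary connectives are kept and given weakening rules.
\item Of the axioms $X\vdash\top$ and $\bot\vdash Y$, only the instances
$\XTOP\vdash\top$ and $\bot\vdash\XBOT$ are printed. Section~\ref{app:bounds}
shows that this loses completeness, and none of the other properties.
\end{enumerate}
\end{remark}

\begin{definition}\label{def:value}
Let $v$ assign elements of an aKa to the proposition letters. Extend $v$ to the
formulas and structures of all types by ignoring decorations and the subscripts
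$I,C$, reading $\wedge,\vee$ as themselves, and reading the other symbols as
follows:
\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
\ \text{symbol}\ &\ \circ,\ \bullet\ &\ \blacklozenge\ &\ \blacksquare\ &
\ \Diamond\ &\ \Box\ &\ \top,\ \mathrm{t},\ 1\ &\ \bot,\ \mathrm{f},\ 0\ \\
\hline
\text{reading}&\ \text{identity}\ &\ \Diamond_s\ &\ \Box_s\ &
\ \Diamond_\ell\ &\ \Box_\ell\ &\top&\bot\\
\hline
\end{array}
\]
A sequent $x\vdash y$ of lax type is \emph{true} under $v$ if
$v(x)\preceq v(y)$. A sequent of any other type is \emph{true} if
$v(x)\le v(y)$. A sequent is \emph{valid in} $\K$ if it is true under all
assignments into members of $\K$.
\end{definition}

This agrees with the semantics of \cite{GJMPT} on every heterogeneous algebra
that presents an aKa (Section~\ref{app:het}).

\begin{theorem}\label{thm:main}
Let $\K$ be aKa, aKa5$'$ or K-IA3$_\ell$, and let $\DK$ be the calculus defined
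above. For a sequent of any type, the following are equivalent:
\begin{enumerate}
\item[(a)] it is derivable in $\DK$;
\item[(b)] it is valid in $\K$;
\item[(c)] it is derivable in $\DK$ without Cut.
\end{enumerate}
In particular, $\DK$ is sound and has cut elimination. It also has the
subformula property, and it is complete and conservative: $A\vdash B$ is
derivable in $\HK$ iff $A^\tau\vdash B^\tau$ is derivable in $\DK$.
\end{theorem}

\section{Properties}

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
Every rule of $\DK$ preserves truth under every assignment into a member of
$\K$.
\end{proposition}
\begin{proof}
Identity and the lattice rules are clear, and Cut is the transitivity of $\le$
and $\preceq$. In (Con), (Ker) and the rules that remove a decoration, premise
and conclusion have the same reading. The rules (App) follow from
\eqref{eq:refl}.

By Lemma~\ref{lem:basic}.1, the value $d$ of a structure of strict type
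satisfies $\Diamond_s d=d=\Box_s d$. This gives the strict rules (Ret) and,
with adjunction, the strict rules (Dis). The strict rules (Mon) hold since
$\Diamond_s$ and $\Box_s$ are monotone. The lax rules (Dis), (Ret) and (Mon)
are all contained in Lemma~\ref{lem:basic}.2.

Finally, by Lemma~\ref{lem:collapse}, each premise of an additional rule states
the same inequality as its conclusion in every algebra of the corresponding
class. \qed
\end{proof}

\subsection{Completeness without Cut}\label{sec:complete}

Write $x\Rightarrow y$ if $x\vdash y$ has a cut-free derivation in $\DK$. Let
$\mathbb{P}=(W,U,\Rightarrow)$, where $W$ and $U$ are the sets of precedent and
of succedent structures of type $\mathsf{L}$. For $X,X'\in W$, write
$X'\sqsubseteq X$ if $X\Rightarrow Y$ implies $X'\Rightarrow Y$ for all $Y$,
and $X'\equiv X$ if the converse holds as well. Every extension is a down-set
for the preorder $\sqsubseteq$. With either subscript, put
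\[
F_sX:=\WCIRC\BDIA X,\qquad G_sY:=\WCIRC\BBOX Y,\qquad
F_\ell X:=\WDIA\BCIRC X,\qquad G_\ell Y:=\WBOX\BCIRC Y.
\]

\begin{lemma}\label{lem:rules}
For $m\in\{s,\ell\}$:
\begin{enumerate}
\item $F_mX\Rightarrow Y$ iff $X\Rightarrow G_mY$, and neither statement
depends on the choice of the subscript $I$ or $C$.
\item $F_\ell X\sqsubseteq X\sqsubseteq F_sX$.
\item $F_s\WCIRC\Gamma\equiv\WCIRC\Gamma$ and
$F_\ell\WDIA\Pi\equiv\WDIA\Pi$. In particular, $F_mF_mX\equiv F_mX$.
\item If $\K$ is K-IA3$_\ell$, then $F_\ell X\equiv X$. If $\K$ is aKa5$'$,
then $F_\ell X\equiv X\equiv F_sX$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For a fixed subscript, (Dis) gives
\begin{align*}
F_sX\Rightarrow Y&\quad\text{iff}\quad\BDIA X\Rightarrow\BBOX Y
 \quad\text{iff}\quad X\Rightarrow G_sY,\\
F_\ell X\Rightarrow Y&\quad\text{iff}\quad\BCIRC X\Rightarrow\BCIRC Y
 \quad\text{iff}\quad X\Rightarrow G_\ell Y.
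\end{align*}
By (Ker), one member of each line is independent of the subscript, and hence
all are.

2. This is (App).

3. Put $X=\WCIRC\Gamma$ in the first line above and $X=\WDIA\Pi$ in the second.
By (Ret), the middle members are equivalent to $\Gamma\Rightarrow\BBOX Y$ and
$\Pi\Rightarrow\BCIRC Y$, respectively. Now apply (Dis).

4. Suppose $F_\ell X\Rightarrow Y$. For K-IA3$_\ell$, item 1 supplies both
premises of (IA3), so $X\Rightarrow Y$. For aKa5$'$, we get
$X\Rightarrow G_\ell Y$ by item 1, then $X\Rightarrow G_sG_\ell Y$ by $(5b)$,
then $F_\ell F_sX\Rightarrow Y$ by item 1 twice, and then $F_sX\Rightarrow Y$
by $(5c)$. So $X\sqsubseteq F_\ell X$ in the first case and
$F_sX\sqsubseteq F_\ell X$ in the second. Item 2 gives the rest. \qed
\end{proof}

For $a\in\mathbb{P}^+$ and $m\in\{s,\ell\}$, define the concepts $\Box_m a$ and
$\Diamond_m a$ by
\begin{align}
\val{\Box_m a}&:=\{G_mY\mid Y\in\descr{a}\}^\downarrow
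 =\{X\mid F_mX\in\val{a}\},\label{eq:box}\\
\descr{\Diamond_m a}&:=\{F_mX\mid X\in\val{a}\}^\uparrow
 =\{Y\mid G_mY\in\descr{a}\}.\label{eq:dia}
\end{align}
By Lemma~\ref{lem:rules}.1, the equalities on the right hold and the choice of
subscripts is immaterial.

\begin{lemma}\label{lem:algebra}
With these operations, $\mathbb{P}^+$ belongs to $\K$.
\end{lemma}
\begin{proof}
Both $\Diamond_m a\le b$ and $a\le\Box_m b$ say that $F_mX\Rightarrow Y$ for
all $X\in\val{a}$ and $Y\in\descr{b}$. Hence $\Diamond_m\dashv\Box_m$. By
\eqref{eq:box}, $\val{\Box_m a}$ is the inverse image of the down-set $\val{a}$
under $F_m$. So Lemma~\ref{lem:rules}.2 gives $\Box_s a\le a\le\Box_\ell a$,
and Lemma~\ref{lem:rules}.3 gives $\Box_m\Box_m a=\Box_m a$. Thus
$\mathbb{P}^+$ is an aKa. For the two subclasses, Lemma~\ref{lem:rules}.4 shows
that the boxes named in Lemma~\ref{lem:collapse} are the identity. \qed
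\end{proof}

Let $v(p)$ be the concept with extension $\{p\}^\downarrow$. The next lemma is
the counterpart of Okada's lemma \cite{Okada}.

\begin{lemma}\label{lem:truth}
$X\in\val{v(X)}$ for every $X\in W$, and $Y\in\descr{v(Y)}$ for every $Y\in U$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on the length of $X$. Unfolding the
grammar gives the following cases.

\smallskip\noindent\emph{Letters and constants.}
We have $p\in\{p\}^\downarrow$ by Identity. The structures $\top$, $\XTOP$ and
$\WCIRC\STOP$ have value $\top$, whose extension is $W$. The formula $\bot$
lies in every extension, by its axiom.

\smallskip\noindent\emph{Lattice connectives.}
Since $A\wedge B\sqsubseteq A$ and $A\wedge B\sqsubseteq B$, we have
$A\wedge B\in\val{v(A)}\cap\val{v(B)}$. For $A\vee B$, take any
$Y\in\descr{v(A)}\cap\descr{v(B)}$. By the induction hypothesis,
$A\Rightarrow Y$ and $B\Rightarrow Y$, so $A\vee B\Rightarrow Y$.

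\smallskip\noindent\emph{Diamonds.}
If $Z\in\val{v(Z)}$, then $F_mZ\in\val{\Diamond_m v(Z)}=\val{v(F_mZ)}$ by
\eqref{eq:dia}. This covers $X=\WCIRC\BDIA Z$ and $X=\WDIA\BCIRC Z$. The five
remaining structures of this kind reduce to these, with $Z=A$ or $Z=\XTOP$:
\[
{\circ}\blacklozenge A\sqsubseteq\WCIRC\blacklozenge A\sqsubseteq F_sA,\qquad
\Diamond_I{\bullet_I}A\sqsubseteq\WDIA_I{\bullet_I}A,\qquad
\WDIA{\bullet}A\sqsubseteq F_\ell A,\qquad
\WDIA\hat1\sqsubseteq F_\ell\XTOP.
\]
Each $\sqsubseteq$ relates structures of equal value. It is obtained by one
rule that removes a decoration, or by (Con), with (Dis) before and after where
needed.

\smallskip\noindent\emph{Boxes.}
Let $X$ be $\WCIRC\blacksquare A$, ${\circ}\blacksquare A$ or
$\Box_C{\bullet_C}A$, so that $v(X)=\Box_m v(A)$ for the appropriate $m$. By
\eqref{eq:box}, we must show $X\Rightarrow G_mY$ for each $Y\in\descr{v(A)}$.
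The induction hypothesis gives $A\Rightarrow Y$.

In the strict case, (Mon) gives $\blacksquare A\Rightarrow\BBOX Y$. Then (Ret)
and (Dis) give $\WCIRC\blacksquare A\Rightarrow G_sY$, whence
${\circ}\blacksquare A\Rightarrow G_sY$. In the lax case, (App) and (Dis) give
$\BCIRC_CA\Rightarrow\BCIRC_CY$. Hence ${\bullet_C}A\Rightarrow\BCIRC_CY$, and
(Mon) gives $\Box_C{\bullet_C}A\Rightarrow G_\ell Y$.

\smallskip
For the second claim, $p\in\{p\}^{\downarrow\uparrow}=\descr{v(p)}$. The other
cases are the mirror images of those above. To obtain them, exchange the two
sides of each sequent, extensions and intensions, hats and checks, top and
bottom constants, $\wedge$ and $\vee$, diamonds and boxes, and $I$ and $C$.
This exchanges \eqref{eq:box} and \eqref{eq:dia}, and maps each group of rules
used in this proof to itself. \qed
\end{proof}

\begin{proposition}\label{prop:complete}
If $x\vdash y$ is true in $\mathbb{P}^+$ under $v$, then $x\Rightarrow y$.
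\end{proposition}
\begin{proof}
If $X\vdash Y$ is true, then Lemma~\ref{lem:truth} gives
$X\in\val{v(X)}\subseteq\val{v(Y)}$ and $Y\in\descr{v(Y)}$. So
$X\Rightarrow Y$. For the other types, (Ret) and (Dis) yield
\[
\Gamma\vdash\Delta\both\WCIRC\Gamma\vdash\WCIRC\Delta,\qquad\qquad
\Pi\vdash\Sigma\both\WDIA\Pi\vdash\WBOX\Sigma.
\]
From left to right these steps preserve truth, by
Proposition~\ref{prop:sound}, and end in type $\mathsf{L}$. From right to left
they preserve cut-free derivability. \qed
\end{proof}

\subsection{Conservativity, cut elimination and subformula property}

\begin{proof}[of Theorem~\ref{thm:main}]
Proposition~\ref{prop:sound} shows that (a) implies (b).
Lemma~\ref{lem:algebra} and Proposition~\ref{prop:complete} show that (b)
implies (c). Trivially, (c) implies (a).

An $\HK$-formula and its translation have the same value under every
assignment. So completeness and conservativity follow from \eqref{eq:LT} and
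the equivalence of (a) and (b).

In every rule except Cut, each formula in a premise is a subformula of a
formula in the conclusion. By (c), every derivable sequent therefore has a
derivation that contains only its own subformulas. \qed
\end{proof}

\appendix
\section{Comparison with the original presentation}

\subsection{Heterogeneous algebras}\label{app:het}

In \cite[Definition 9]{GJMPT}, the types are interpreted in a
\emph{heterogeneous algebra} $\mathbb{H}$. It consists of bounded lattices
$\mathbb{L}$, $\mathsf{S}_j$, $\mathsf{L}_j$, lattice embeddings
$\circ_j\colon\mathsf{S}_j\to\mathbb{L}$, surjective homomorphisms
$\bullet_j\colon\mathbb{L}\to\mathsf{L}_j$, and adjoints
\[
{\circ_I}\dashv\blacksquare_I,\qquad \blacklozenge_C\dashv{\circ_C},\qquad
\Diamond_I\dashv{\bullet_I},\qquad {\bullet_C}\dashv\Box_C.
\]
The four compositions used in $\tau$ define an algebra $\mathbb{H}_+$ on
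$\mathbb{L}$. We say that $\mathbb{H}$ \emph{presents}
$\mathbb{H}_+$.\footnote{That $\mathbb{H}_+$ is an aKa is asserted in
\cite[Proposition 2]{GJMPT}, but has to be made part of the definition. Let
$\mathbb{L}$ be the chain $0<e<1$, let $\mathsf{S}_C=\{0,1\}$, and let the
other three lattices be $\mathbb{L}$, with identity maps. Then $\Box_s e=e$ and
$\Diamond_s e=1$, so $\Diamond_s$ and $\Box_s$ are not adjoint, and the first
rule (Ker) is unsound.}

Suppose that $\mathbb{H}_+$ is an aKa. The images of $\circ_I$ and $\circ_C$
are the fixed points of $\Box_s$ and of $\Diamond_s$. So each $\circ_j$
identifies $\mathsf{S}_j$ with the lattice of definable elements, and its left
and right adjoints become $\Diamond_s$ and $\Box_s$. Moreover, by adjunction,
${\bullet_j}a\le{\bullet_j}b$ iff $a\preceq b$. So $\bullet_j$ has both
adjoints, and they send ${\bullet_j}a$ to $\Diamond_\ell a$ and to
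$\Box_\ell a$.

By induction, a structure $z$ denotes ${\bullet_j}v(z)$ in $\mathbb{H}$ if it
has type $\mathsf{L}_j$, and denotes $v(z)$ otherwise. Truth in $\mathbb{H}$ is
therefore truth in $\mathbb{H}_+$ in the sense of Definition~\ref{def:value}.
By Proposition~\ref{prop:sound}, $\DK$ is sound for every heterogeneous algebra
that presents a member of $\K$, whether perfect or not.

\subsection{Binary structural connectives}\label{app:binary}

Some derivations in \cite[Appendix A.2]{GJMPT} use binary structural
connectives, with rules not listed in the calculus. To accommodate them, allow
precedent structures $x\mathbin{\hat\wedge}x'$ and succedent structures
$y\mathbin{\check\vee}y'$ in each type, evaluated by $\wedge$ and $\vee$. Add
weakening: from $x\vdash y$ infer each of
\[
x\mathbin{\hat\wedge}x'\vdash y,\qquad x'\mathbin{\hat\wedge}x\vdash y,\qquad
x\vdash y\mathbin{\check\vee}y',\qquad x\vdash y'\mathbin{\check\vee}y.
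\]
One may also add any further rules, such as contraction, that preserve truth
and whose premises contain only subformulas of the conclusion.

\begin{proposition}
Theorem~\ref{thm:main} holds for each such extension of $\DK$.
\end{proposition}
\begin{proof}
Definable elements are closed under $\wedge$ and $\vee$, since $\Box_s$
preserves meets and $\Diamond_s$ preserves joins. So the proof of
Proposition~\ref{prop:sound} still applies, and weakening clearly preserves
truth. The only other change is that Lemma~\ref{lem:truth} has three new cases,
together with their mirror images.

By weakening and (Dis), $X\mathbin{\hat\wedge}X'$ lies $\sqsubseteq$-below $X$
and $X'$, and $\WCIRC(\Gamma\mathbin{\hat\wedge}\Gamma')$ lies below
$\WCIRC\Gamma$ and $\WCIRC\Gamma'$. These two cases are therefore like that of
$A\wedge B$. Likewise, $Z=\WDIA(\Pi\mathbin{\hat\wedge}\Pi')$ lies in the
extension of $\Diamond_\ell v(\Pi)\wedge\Diamond_\ell v(\Pi')$, and hence in
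that of $b=v(\Pi)\wedge v(\Pi')$. By \eqref{eq:dia} and
Lemma~\ref{lem:rules}.3, $Z\equiv F_\ell Z\in\val{\Diamond_\ell b}=\val{v(Z)}$.
\qed
\end{proof}

\subsection{The axioms for the bounds}\label{app:bounds}

Let $\DK^-$ be $\DK$ with the printed axioms $\XTOP\vdash\top$ and
$\bot\vdash\XBOT$ in place of $X\vdash\top$ and $\bot\vdash Y$.

\begin{proposition}
$\DK^-$ does not derive $p\vdash\top$. It is sound and conservative, and has
cut elimination and the subformula property.
\end{proposition}
\begin{proof}
Soundness and conservativity are inherited from $\DK$. Now modify
Definition~\ref{def:value}, reading all top constants as one arbitrary
definable element $t$, and all bottom constants as one arbitrary definable
element $f$. The proof of Proposition~\ref{prop:sound} applies to $\DK^-$ under
this reading. The two-element chain with identity operators, $t=0$ and
$v(p)=1$ then refutes $p\vdash\top$.

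For cut elimination, repeat Section~\ref{sec:complete} for $\DK^-$, with
$\descr{t}=\{\XTOP\}^\uparrow$ and $\val{f}=\{\XBOT\}^\downarrow$. By (Con) and
Lemma~\ref{lem:rules},
\[
\XTOP\Rightarrow Y\quad\text{iff}\quad F_s\WCIRC\STOP\Rightarrow Y
\quad\text{iff}\quad\WCIRC\STOP\Rightarrow G_sY
\quad\text{iff}\quad\XTOP\Rightarrow G_sY.
\]
So $\Diamond_s t=t$, and dually $\Box_s f=f$. In Lemma~\ref{lem:truth} only the
case of the constants changes. We have $\XTOP\in\val{t}$ by definition,
$\top\sqsubseteq\XTOP$ and $\WCIRC\STOP\sqsubseteq\XTOP$ by their rules, and
$\bot\in\val{f}$ by its axiom; the succedent constants are dual. Every
derivable sequent is true in this model, and so has a cut-free derivation by
the proof of Proposition~\ref{prop:complete}. The subformula property follows
as before. \qed
\end{proof}

\end{document}
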